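# Distribution-valued Causal Machine Learning without Smooth Quantiles: Minimax Dose–Response Rates under Weak Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher credit limit can change the prices a consumer pays, or it can move purchase probability between price points. The second response makes her quantiles discontinuous in the limit, and the existing theory of Wasserstein dose–response estimation need not apply. We assume instead that each consumer's averages of smooth functions of order size have smoothness $s>1$ in the treatment. Consider $N$ fully observed distributions on a bounded interval and an unconfounded $d$-dimensional treatment whose known density is bounded above and below. We prove that the minimax $q$-Wasserstein risk at an interior dose, for $q\ge2$, has exact order
$$N^{-s/(2s+d)}+N^{-1/(qd)}.$$
For one treatment and $q=2$ this is the scalar regression rate, although the target curve may be only $1/2$-Hölder. In that case, kernel double machine learning and local Fréchet regression with outcome-independent bandwidths cannot beat $N^{-1/4}$ on a single fixed population. No estimator linear in the quantile functions has worst-case rate better than $N^{-1/3}$. Our estimator uses the known value of $s$ and gives each scale of a regularized quantile map its own bandwidth. With estimated nuisances its remainder is a product of errors, up to a logarithm. For one treatment, under continuity and nuisance-rate conditions, it has a Gaussian limit, and undersmoothing yields Wasserstein confidence balls.

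**Keywords:** spending distributions, continuous treatment, Wasserstein barycenter, double machine learning, minimax rate.

## 1. Introduction

Digital platforms assign each consumer a credit limit and then record a stream of orders. Leung, Li and Wu (2025) proposed taking the distribution of these orders as the outcome of a continuous treatment. Their target is the distributional average potential outcome (Dist-APO) $\Theta(a)$, the average quantile function when everyone receives limit $a$. They estimate it by kernel double machine learning (Dist-DML) and find that extra credit moves consumers toward expensive purchases.

Consider two consumers, adapted from their motivating example. Consumer A pays smoothly increasing prices as her limit rises, so her quantiles move smoothly. Consumer B buys either a cheap item or an expensive one, and the probability of the latter rises smoothly with her limit. Her behavior is as regular as that of A. Yet a given quantile of B stays at the low price until some threshold and then jumps.

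Reallocation of this second kind is what a distributional analysis is meant to detect. The theory of Dist-DML, however, requires the conditional mean quantile function to be three times differentiable. In a population of identical consumers of type B, the curve $a\mapsto\Theta(a)$ is only $1/2$-Hölder in the 2-Wasserstein metric. Heterogeneity can smooth this curve, but only under further conditions on how purchase probabilities vary across people.

The usual bias–variance calculation suggests that such a curve can be learned at rate $N^{-1/4}$ and no faster. We show that this is a limitation of the existing estimators and that the problem itself allows a faster rate. Our smoothness condition concerns only averages of smooth functions of order size. It covers both consumers and all mixtures of the two responses. For one treatment and $s>1$, we obtain the following comparison.

| Estimators | 2-Wasserstein risk |
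|---|---|
| One outcome-independent weight per consumer, including Dist-DML and local Fréchet regression | at least $cN^{-1/4}$ on one fixed population |
| All estimators linear in the quantile functions | at least $cN^{-1/3}$ in the worst case |
| The multiscale estimator of Section 4, with known propensity | $N^{-s/(2s+1)}$, which is minimax |

The construction splits the quantile map into scales. A fine-scale component changes quickly with the treatment, so it needs a narrow window. Monotonicity also makes that component small, so the narrow window adds little variance. Prices that cross one another cause further kinks, which we handle by smoothing the orders before taking quantiles.

The paper makes three contributions.

- We determine the minimax rate under weak smoothness of order $s>1$, for every treatment dimension and every Wasserstein order $q\ge2$, with no logarithmic gap. In this range the scalar rate survives exactly when $d=1$ and $q\le2+1/s$.
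- For one treatment, we prove that the standard estimators lose a power of $N$, and that an optimal estimator in the 2-Wasserstein metric must be nonlinear in the quantile functions.
- We give a doubly robust estimator that needs no derivatives of the propensity score. For one treatment we obtain a Gaussian limit and feasible confidence balls, under a product condition on the nuisance errors.

## 2. Literature Review

### 2.1 Credit Limits and Spending

Gross and Souleles (2002) and Aydin (2022) measure the response of scalar borrowing and spending outcomes to credit limits. Leung, Li and Wu (2025) turn to the composition of spending. Since orders come from a catalog, distributions with atoms and gaps are natural in their setting.

### 2.2 Causal Machine Learning and Wasserstein Regression

Lin, Kong and Wang (2023) introduced barycentric causal effects for a binary treatment. Leung, Li and Wu (2025) and Bhattacharjee et al. (2025) treat continuous treatments, building on Chernozhukov et al. (2018), Kennedy et al. (2017) and Colangelo and Lee (2020). Their estimators smooth the embedded outcome with one bandwidth. At each scale we use the standard doubly robust score for a kernel-smoothed dose–response curve from this literature.

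Local Fréchet regression also uses one set of weights. Petersen and Müller (2019) obtain the rate $N^{-2/5}$ for Wasserstein responses when the conditional densities of the predictor given the response are twice differentiable. Im (2026) gives uniform rates, and Schötz (2026) compares density and transport conditions on the conditional law of the response. Peng et al. (2026) and Bourarach, Heck and Patilea (2026) study barycenters from few observations per unit, which is a different source of error from ours.

Several ingredients of our method have precedents. Telescoping over smoothed indicators appears in multilevel Monte Carlo (Giles, Nagapetyan and Ritter, 2015). Combining two resolution parameters is the idea behind sparse grids and multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016). Tang and Yang (2025) use multiscale estimators for conditional distributions. To our knowledge, the regularization of the quantile map in Section 4.1 and the resulting rates are new.

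## 3. Preliminary Backgrounds

### 3.1 Notations

Let $\mathcal P$ be the set of probability measures on $[0,1]$. Write $Q_\mu$ for the quantile function of $\mu$, $\delta_y$ for a point mass, and $\|\cdot\|_q$ for the norm of $L^q(0,1)$. The Wasserstein distance is $W_q(\mu,\nu)=\|Q_\mu-Q_\nu\|_q$.

We observe $N$ independent copies of $O=(\mathbf X,A,\mathcal Y)$. The covariate $\mathbf X$ is arbitrary, the treatment $A$ lies in $\mathcal A=[-1,1]^d$, and $\mathcal Y\in\mathcal P$. The potential outcomes are $\mathcal Y(a)$. The Dist-APO is
$$\Theta(a)=\mathbb E\,Q_{\mathcal Y(a)},$$
the quantile function of their 2-Wasserstein barycenter. We estimate $\Theta(0)$. Other interior doses are handled by translation and rescaling, and treatment effects by taking differences.

On $\mathbb R^d$, $|\cdot|$ is the maximum norm. For $r>0$ and $k=\lceil r\rceil-1$, the norm $\|g\|_{C^r}$ is the largest supremum of a derivative of order at most $k$, plus the largest $(r-k)$-Hölder seminorm of a derivative of order $k$. Constants $c,C>0$ may depend on the fixed parameters in the assumptions and the construction, including $q$, but never on $N$, $h$ or the scale indices.

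### 3.2 Causal Assumptions

**Assumption 1 (Consistency and ignorability).** $\mathcal Y=\mathcal Y(A)$, and the process $(\mathcal Y(a))_{a\in\mathcal A}$ is independent of $A$ given $\mathbf X$.

**Assumption 2 (Overlap).** The conditional density of $A$ satisfies $c_0\le p(a|\mathbf x)\le1/c_0$.

### 3.3 Weak Smoothness

**Definition 1.** Let $s>1$. A curve $(\mu_a)_{a\in\mathcal A}$ in $\mathcal P$ belongs to $\mathcal C(s,L)$ if
$$\Big\|a\mapsto\int f\,d\mu_a\Big\|_{C^r(\mathcal A)}\le L\|f\|_{C^r[0,1]}$$
for every smooth $f$ and every $r\in\{1,\dots,\lceil s\rceil-1\}\cup\{s\}$.

**Assumption 3 (Weak smoothness).** Almost surely, $\mathcal Y(\cdot)\in\mathcal C(s,L)$.

For example, let items be indexed by $z$, with prices $y(a,z)$ and purchase weights $w(a,z)$:
$$\mu_a=\int w(a,z)\,\delta_{y(a,z)}\,\nu(dz).\tag{1}$$
If $\sup_z\|y(\cdot,z)\|_{C^s}$ and $\int\|w(\cdot,z)\|_{C^s}\,\nu(dz)$ are at most $M$, the chain and product rules give $\mu\in\mathcal C(s,L)$ with $L=L(s,d,M)$. The number of items is unrestricted, prices may cross, and weights may vanish.

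The case $r=1$ of Definition 1 shows that these curves are Lipschitz in $W_1$, hence continuous in every $W_q$ with $q<\infty$. Assumption 3 concerns individual curves, whereas the condition of Leung, Li and Wu concerns a conditional mean. Neither implies the other.

## 4. Multiscale Causal Inference Framework

Throughout, set
$$\gamma=\frac{s}{2s+d},\qquad R=\lceil s\rceil+1,\qquad b=1-\frac1{4R},\qquad \omega_j=2^{-j},\qquad\sigma_l=2^{-l}.$$
Let $K$ be a bounded kernel supported on $[-1,1]^d$, with $\int K=1$ and $\int u^\alpha K(u)\,du=0$ for $1\le|\alpha|<R$. Write $K_v(u)=v^{-d}K(u/v)$.

### 4.1 Decomposing the Quantile Map

Let $\psi$ be a smooth symmetric density supported on $[-1,1]$, with distribution function $\Psi$, and put $\psi_\sigma=\sigma^{-1}\psi(\cdot/\sigma)$. For $\varepsilon,\sigma\in(0,1]$ define
$$F^\sigma_\mu(y)=\int\Psi\Big(\frac{y-x}\sigma\Big)\mu(dx),\qquad
T_{\varepsilon,\sigma}\mu(t)=-1+\int_{-1}^2\Psi\Big(\frac{t-F^\sigma_\mu(y)}\varepsilon\Big)dy.$$
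This operation smooths the orders at scale $\sigma$, takes quantiles, and then smooths the quantile function at scale $\varepsilon$. With $\varepsilon_{jl}=\omega_j\sigma_l^{-b}$, let
$$S_j=T_{\varepsilon_{j0},\sigma_0}+\sum_{1\le l\le j/2}\big(T_{\varepsilon_{jl},\sigma_l}-T_{\varepsilon_{jl},\sigma_{l-1}}\big),\qquad Z_0=S_0,\quad Z_j=S_j-S_{j-1}.\tag{2}$$

The first proposition says that the components $Z_j$ are small and sum to the quantile function.

**Proposition 1.** For $q\in[2,\infty)$, $j\ge0$ and $\mu,\nu\in\mathcal P$,
$$\|S_j\mu-Q_\mu\|_q+\|Z_j\mu\|_q\le C\omega_j^{1/q},\qquad\|Z_j\mu-Z_j\nu\|_q\le C(j+1)W_q(\mu,\nu).$$

The second says that, along a weakly smooth curve, $Z_j$ can be smoothed accurately over windows narrower than $\omega_j$.

**Proposition 2.** For $q\in[2,\infty)$, $\mu\in\mathcal C(s,L)$ and $0<v\le\omega_j$,
$$\Big\|\int K_v(u)Z_j\mu_u\,du-Z_j\mu_0\Big\|_q\le C\omega_j^{1/q}\Big\{\Big(\frac v{\omega_j}\Big)^R+\omega_j^{(s-1)/2}\Big(\frac v{\omega_j}\Big)^s\Big\}.$$

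Both proofs are in Appendix A.

### 4.2 The Multiscale Dist-DML Estimator

There is one tuning parameter, $h\in(0,1]$. Put $\omega_*=h^{(2s+d)/d}$ and $J=\lfloor\log_2(1/\omega_*)\rfloor$. For $0\le j\le J$ define
$$\eta_j=(\omega_*/\omega_j)^{d/(2s+d)},\qquad\lambda_j=\max\{\omega_j^{(s-1)/2},\eta_j\},\qquad h_j=\omega_j\eta_j\lambda_j^{-1/(2R)}.\tag{3}$$
Then $\eta_j\le\lambda_j\le1$, so $h_j\le\omega_j$. Also $h_j=h\,\omega_j^{2\gamma}\lambda_j^{-1/(2R)}$. The factor involving $\lambda_j$ prevents a logarithmic loss at the transition between the two rates.

The nuisance functions are $p$ and $m_j(a;\mathbf x)=\mathbb E[Z_j\mathcal Y(a)\mid\mathbf X=\mathbf x]$. By Assumption 1, $m_j$ is the regression of $Z_j\mathcal Y$ on $(A,\mathbf X)$. Given estimates, the score at scale $j$ is
$$\hat\varphi_j(O)=\int K_{h_j}(u)\hat m_j(u;\mathbf X)\,du+\frac{K_{h_j}(A)}{\hat p(A|\mathbf X)}\{Z_j\mathcal Y-\hat m_j(A;\mathbf X)\}.\tag{4}$$

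**Algorithm 1.**

1. Split the sample into a fixed number of folds of nearly equal size.
2. For each fold, fit $\hat p$ and $\hat m_0,\dots,\hat m_J$ on the other folds, using any learner.
3. Compute $\hat\varphi(O_i)=\sum_{j\le J}\hat\varphi_j(O_i)$ and $\tilde\Theta=N^{-1}\sum_i\hat\varphi(O_i)$.
4. Clip $\tilde\Theta$ to $[0,1]$ and take its increasing rearrangement $\hat\Theta$.

Step 4 produces a quantile function and does not increase the $L^q$ distance to $\Theta(0)$ (Chernozhukov, Fernández-Val and Galichon, 2009). When $p$ is known, one may take $\hat p=p$ and $\hat m_j=0$, and no splitting is needed.

## 5. Theory

### 5.1 Risk Bound and Minimax Rate

**Assumption 4 (Bounded fits).** For all $j,a,\mathbf x$, we have $\hat p(a|\mathbf x)\ge c_0$ and $\|\hat m_j(a;\mathbf x)\|_q\le C_1\omega_j^{1/q}$.

By Proposition 1 the true functions obey such bounds. The fits can be made to obey them by truncation and rescaling. Define
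$$\rho_p=\max\sup_a\big(\mathbb E_{\mathbf X}|\hat p(a|\mathbf X)-p(a|\mathbf X)|^2\big)^{1/2},\qquad
\rho_m=\max\sup_{a,\,j\le J}\big(\mathbb E_{\mathbf X}\|\hat m_j(a;\mathbf X)-m_j(a;\mathbf X)\|_q^2\big)^{1/2},$$
where the maxima are over folds. Let $\varrho=\rho_p\rho_m\log(e+1/\rho_m)$, with $\varrho=0$ if $\rho_m=0$.

**Theorem 1.** Let $q\in[2,\infty)$ and suppose Assumptions 1–4 hold. With $\Lambda=\max\{1,\omega_*^{1/q-\gamma d}\}$,
$$\mathbb E\|\hat\Theta-\Theta(0)\|_q\le C\Lambda\{h^s+(Nh^d)^{-1/2}\}+C\,\mathbb E\varrho.$$
In particular, $h=N^{-1/(2s+d)}$ gives
$$\mathbb E\|\hat\Theta-\Theta(0)\|_q\le C\big\{N^{-s/(2s+d)}+N^{-1/(qd)}+\mathbb E\varrho\big\}.$$

The theorem extends to estimated distributions. Suppose the scores use estimates $\hat{\mathcal Y}_i\in\mathcal P$, formed independently across consumers, with $\mathbb E[W_q(\hat{\mathcal Y},\mathcal Y)\mid A,\mathbf X]\le\alpha_N$. Then the bound gains only the term $C\alpha_N\log^2(e+1/\alpha_N)$. For $q=2$ this is negligible at the rate $\alpha_N=o(N^{-1/2})$ assumed by Leung, Li and Wu. Appendix B proves both statements.

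**Theorem 2 (Minimax rate).** Fix $s>1$, $d\ge1$ and a law of $(\mathbf X,A)$ satisfying Assumption 2. Let $\mathfrak P(s,L)$ consist of all populations with this design that satisfy Assumptions 1 and 3. There is $L_0(s,d)$ such that, for $L\ge L_0$ and $q\in[2,\infty]$,
$$\inf_{\bar\Theta}\ \sup_{P\in\mathfrak P(s,L)}\mathbb E_P\|\bar\Theta-\Theta(0)\|_q\asymp N^{-s/(2s+d)}+N^{-1/(qd)}.$$
For $d=1$ the statement also holds for $q\in[1,2)$. Algorithm 1 with $\hat p=p$, $\hat m_j=0$ and $h=N^{-1/(2s+d)}$ attains the rate for all these $q$ simultaneously.

The proof is in Appendix C. The first term is the scalar regression rate (Stone, 1980), and it dominates exactly when $qd\le2+d/s$. With one credit limit and the 2-Wasserstein metric, the entire Dist-APO can therefore be learned as fast as a scalar dose–response curve. With two or more treatments the 2-Wasserstein rate is $N^{-1/(2d)}$, whatever the value of $s>1$. The case $q=\infty$ shows that no estimator is consistent uniformly over both the class and the quantile levels.

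The lower bounds use only the two-price curves
$$\mathcal Y(a)=\xi(a)\delta_0+\{1-\xi(a)\}\delta_1,\qquad\text{for which}\quad\Theta(a)(t)=\mathbb P\{\xi(a)<t\}.\tag{5}$$
Reading $\xi$ as an ordinary potential outcome gives a result for scalar data.

**Corollary 1.** Let $\xi(a)\in[0,1]$ be scalar potential outcomes satisfying Assumption 1, with $\|\xi\|_{C^s}\le M$ almost surely and $M\ge M_0(s,d)$. For the designs and values of $q$ in Theorem 2, the minimax $L^q$ risk for the distribution function of $\xi(0)$ has order $N^{-s/(2s+d)}+N^{-1/(qd)}$.

No density is required. For $d=1$, these distribution functions need only be $1/2$-Hölder in $a$ as elements of $L^2$. Using that property alone, the minimax theory of Pic et al. (2023) gives $N^{-1/4}$ for the root design-averaged risk. Corollary 1 gives $N^{-s/(2s+1)}$ at each interior dose.

### 5.2 Limits of the Existing Estimators

Let $d=1$, let $A$ be uniform on $[-1,1]$, and suppose there are no covariates. Define a population $P^\circ$ by
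$$\mathcal Y(a)=\Big(\frac12+\frac a4\Big)\delta_{1/4+\zeta}+\Big(\frac12-\frac a4\Big)\delta_{3/4+\zeta},\qquad\mathbb P(\zeta=\pm1/4)=\frac12.$$
It satisfies Assumption 3 for every $s>1$, and $\|\Theta(a)-\Theta(0)\|_2=|a|^{1/2}/4$.

**Theorem 3.** In this design, let $q\in[1,\infty)$.

(i) Let $\bar\Theta=w_0\Theta(0)+\sum_{i=1}^Nw_iQ_{\mathcal Y_i}$, where the weights are real functions of $A_1,\dots,A_N$ and $\mathbb P(|w_0|\le1/4)\ge3/4$. Under $P^\circ$,
$$\mathbb E\|\bar\Theta-\Theta(0)\|_q\ge cN^{-1/(q+2)}.$$
The same holds after $L^2$ projection onto the nondecreasing functions, with or without the range constraint $[0,1]$.

(ii) Let $\bar\Theta=g_0+\sum_iH_iQ_{\mathcal Y_i}$, where $g_0\in L^2$ and the bounded linear operators $H_i$ on $L^2$ depend only on $A_1,\dots,A_N$. For $s>1$ and $L\ge L_0(s,1)$,
$$\sup_{P\in\mathfrak P(s,L)}\mathbb E_P\|\bar\Theta-\Theta(0)\|_q\ge cN^{-1/3}.$$

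The proof is in Appendix D. Part (i) with $w_0=0$ covers inverse propensity weighting, local polynomial smoothing and local Fréchet regression. It also covers Dist-DML supplied with the true nuisance functions. There $w_i=2K_h(A_i)/N$ and $w_0=1-\sum_iw_i$, which tends to zero in probability for any square-integrable kernel when $h\to0$ and $Nh\to\infty$. Part (ii) shows that separate bandwidths for linear components of the quantile function are not enough to reach the 2-Wasserstein rate.

### 5.3 Gaussian Limit and Confidence Balls

Let $d=1$ and $q=2$. Put $\kappa_j=\omega_j^{2\gamma-(s-1)/(4R)}$ and $e_j(a)=Z_j\mathcal Y(a)-m_j(a;\mathbf X)$. Define
$$\Phi(v)=\sum_{j\ge0}K_{\kappa_j}(v)e_j(0),\qquad\Gamma=\mathbb E\Big[\frac1{p(0|\mathbf X)}\int\Phi(v)\otimes\Phi(v)\,dv\Big],$$
$$\hat\Gamma=\frac hN\sum_i\{\hat\varphi(O_i)-\tilde\Theta\}\otimes\{\hat\varphi(O_i)-\tilde\Theta\}.$$

**Theorem 4.** Suppose Assumptions 1–4 hold and $p(\cdot|\mathbf X)$ is almost surely continuous at $0$. Let $h\to0$, $Nh\to\infty$, $\rho_p+\rho_m=o_P(1)$ and $\sqrt{Nh}\,\varrho=o_P(1)$. Then there are deterministic $B_h$ with $\|B_h\|_2\le Ch^s$ such that
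$$\sqrt{Nh}\,\{\tilde\Theta-\Theta(0)-B_h\}\Rightarrow\mathcal N(0,\Gamma)\quad\text{in }L^2(0,1).$$
Moreover, $\hat\Gamma\to\Gamma$ in trace norm, in probability.

Suppose in addition that $Nh^{2s+1}\to0$ and that $\mathcal Y(0)$ is not almost surely a function of $\mathbf X$. For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of the norm of a draw from $\mathcal N(0,\hat\Gamma)$. Then
$$\mathbb P\big\{\|\tilde\Theta-\Theta(0)\|_2\le\hat c_\alpha/\sqrt{Nh}\big\}\to1-\alpha.$$

The proof is in Appendix E. Balls at two credit limits combine, by the union bound, into a confidence ball for their difference. If that ball contains no constant function, a uniform shift of spending is rejected. This addresses the empirical question of Leung, Li and Wu without assuming smooth quantiles.

## 6. Conclusion

Smooth consumer behavior can produce a rough Wasserstein dose–response curve. For one treatment and the 2-Wasserstein metric, this roughness costs the standard estimators a power of the sample size. The loss can be avoided entirely by smoothing each scale of the outcome with its own bandwidth.

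The results assume bounded outcomes and a known smoothness $s>1$. We have not determined the rate for $s\le1$, or for $q<2$ when $d\ge2$. The bandwidth constants are not optimized, and we make no claim about finite-sample performance on platform data.

## References

Aydin, D. (2022). Consumption response to credit expansions: Evidence from experimental assignment of 45,307 credit lines. *American Economic Review*, 112.

Bhattacharjee, S., Li, B., Wu, X. and Xue, L. (2025). Doubly robust estimation of causal effects for random object outcomes with continuous treatments. arXiv:2506.22754.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

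Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96.

Colangelo, K. and Lee, Y.-Y. (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

Giles, M., Nagapetyan, T. and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA Journal on Uncertainty Quantification*, 3.

Gross, D. and Souleles, N. (2002). Do liquidity constraints and interest rates matter for consumer behavior? *Quarterly Journal of Economics*, 117.

Haji-Ali, A.-L., Nobile, F. and Tempone, R. (2016). Multi-index Monte Carlo: When sparsity meets sampling. *Numerische Mathematik*, 132.

Im, C. J. (2026). Local Fréchet regression with polyspherical predictors: Uniform convergence rates and factor selection. arXiv:2611.13240.

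Kennedy, E., Ma, Z., McHugh, M. and Small, D. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B*, 79.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leung, C. H., Li, Y. and Wu, Q. (2025). Distribution-valued causal machine learning: Implications of credit on spending patterns. arXiv:2509.03063.

Lin, Z., Kong, D. and Wang, L. (2023). Causal inference on distribution functions. *JRSS B*, 85.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics*, 47.

Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. *International Journal of Forecasting*, 39.

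Robertson, T., Wright, F. and Dykstra, R. (1988). *Order Restricted Statistical Inference*. Wiley.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. AMS.

Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Tang, R. and Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A. Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

For $t\in\mathbb R$, set
$$Q^\sigma_\mu(t)=-1+\int_{-1}^2\mathbf 1\{F^\sigma_\mu(y)<t\}\,dy.$$
On $(0,1)$ this is the quantile function of $\mu*\psi_\sigma$, so $|Q^\sigma_\mu-Q_\mu|\le\sigma$ there. It equals $-1$ for $t\le0$ and $2$ for $t>1$. By Fubini's theorem, $T_{\varepsilon,\sigma}\mu=\psi_\varepsilon*Q^\sigma_\mu$.

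Put $U_0=Q^{\sigma_0}_\mu$ and $U_l=Q^{\sigma_l}_\mu-Q^{\sigma_{l-1}}_\mu$, so that
$$S_j\mu=\sum_{0\le l\le j/2}\psi_{\varepsilon_{jl}}*U_l.$$
Each $U_l$ has total variation at most $6$ and is bounded by $3\sigma_l$ almost everywhere. Hence $\psi_\varepsilon*U_l-U_l$ has $L^1(\mathbb R)$ norm at most $6\varepsilon$ and $L^\infty$ norm at most $6\sigma_l$. Interpolating,
$$\|\psi_\varepsilon*U_l-U_l\|_q\le6\,\varepsilon^{1/q}\sigma_l^{1-1/q}.$$
Since $\sum_{l\le j/2}U_l=Q_\mu^{\sigma_{\lfloor j/2\rfloor}}$, we obtain
$$\|S_j\mu-Q_\mu\|_q\le6\,\omega_j^{1/q}\sum_{l\ge0}\sigma_l^{1-(1+b)/q}+\sqrt2\,\omega_j^{1/2}.$$
For $q\ge2$ the exponent $1-(1+b)/q$ is at least $1/(8R)$, so the right side is at most $C\omega_j^{1/q}$. The bound on $Z_j$ follows by subtraction for $j\ge1$, and from $|S_0\mu|\le2$ for $j=0$.

Finally, $\|Q^\sigma_\mu-Q^\sigma_\nu\|_{L^q(\mathbb R)}=W_q(\mu*\psi_\sigma,\nu*\psi_\sigma)\le W_q(\mu,\nu)$. Convolution with $\psi_\varepsilon$ is a contraction, so each $T_{\varepsilon,\sigma}$ is 1-Lipschitz. The map $Z_j$ is a signed sum of at most $2(j+1)$ such maps. ∎

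### A.2 Proof of Proposition 2

**Lemma 1.** If $\mu\in\mathcal C(s,L)$, $\varepsilon\in(0,1]$ and $0<v\le\sigma\le1$, then
$$\Big\|\int K_v(u)T_{\varepsilon,\sigma}\mu_u\,du-T_{\varepsilon,\sigma}\mu_0\Big\|_q\le C\varepsilon^{1/q}\sigma\Big\{\Big(\frac v{\varepsilon\sigma}\Big)^R+\frac1\varepsilon\Big(\frac v\sigma\Big)^s\Big\}.$$

*Proof.* Write $F(u,y)=F^\sigma_{\mu_u}(y)$ and $k=\lceil s\rceil-1$. Let $\pi(u,y)=\sum_{|\alpha|\le k}c_\alpha(y)u^\alpha$ be the Taylor polynomial of $F(\cdot,y)$ at $0$. Norms in $y$ are taken over $[-1,2]$.

*Step 1: bounds on the expansion.* The test function $f_y(x)=\Psi((y-x)/\sigma)$ satisfies $\|f_y\|_{C^r}\le C\sigma^{-r}$. Definition 1 therefore gives
$$\|c_\alpha\|_{L^\infty(dy)}\le C\sigma^{-|\alpha|},\qquad1\le|\alpha|\le k.\tag{6}$$

Integration over $y$ gains a factor $\sigma$. For measurable $|\phi|\le1$, put $f(x)=\int_{-1}^2\phi(y)f_y(x)\,dy$. Then $|f|\le3$, and for integers $n\ge1$,
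$$|f^{(n)}(x)|\le\sigma^{-n}\int\big|\Psi^{(n)}((y-x)/\sigma)\big|\,dy\le C\sigma^{1-n}.$$
By interpolation, $\|f\|_{C^r}\le C\sigma^{1-r}$ for all $r\in[1,s]$.

We have $\int f\,d\mu_u=\int\phi(y)F(u,y)\,dy$. The derivatives of $F$ in $u$ up to order $k$ are bounded, so the Taylor polynomial of this function is $\int\phi(y)\pi(u,y)\,dy$. Apply Definition 1 to $f$ and take the supremum over $\phi$. This yields
$$\|c_\alpha\|_{L^1(dy)}\le C\sigma^{1-|\alpha|}\quad(1\le|\alpha|\le k),\qquad\|F(u,\cdot)-\pi(u,\cdot)\|_{L^1(dy)}\le C\sigma^{1-s}|u|^s.\tag{7}$$

*Step 2: replacing $F$ by $\pi$.* Define
$$G(u)(t)=-1+\int_{-1}^2\Psi\Big(\frac{t-\pi(u,y)}\varepsilon\Big)dy,$$
so that $G(0)=T_{\varepsilon,\sigma}\mu_0$. For real $x,x'$,
$$\|\Psi((\cdot-x)/\varepsilon)-\Psi((\cdot-x')/\varepsilon)\|_q\le C\varepsilon^{1/q-1}|x-x'|.$$
Minkowski's inequality and (7) give
$$\|T_{\varepsilon,\sigma}\mu_u-G(u)\|_q\le C\varepsilon^{1/q-1}\sigma^{1-s}|u|^s.\tag{8}$$

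*Step 3: differentiating $G$.* For $|u|\le\sigma$ and $|\beta|\ge1$, the bounds (6) and (7) imply
$$\|\partial_u^\beta\pi(u,\cdot)\|_{L^\infty(dy)}\le C\sigma^{-|\beta|},\qquad\|\partial_u^\beta\pi(u,\cdot)\|_{L^1(dy)}\le C\sigma^{1-|\beta|}.$$
For $|\beta|=R$, the chain rule writes $\partial_u^\beta\Psi((t-\pi)/\varepsilon)$ as a finite linear combination of terms
$$\varepsilon^{-n}\,\Psi^{(n)}\Big(\frac{t-\pi}\varepsilon\Big)\prod_{i=1}^n\partial_u^{\beta_i}\pi,\qquad1\le n\le R,\quad|\beta_i|\ge1,\quad\sum_i|\beta_i|=R.$$
The factor $\Psi^{(n)}$ has $L^q(dt)$ norm at most $C\varepsilon^{1/q}$. Integrate over $y$, using the $L^1$ bound for one factor of the product and the $L^\infty$ bound for the others. The result is
$$\|\partial^\beta G(u)\|_q\le C\varepsilon^{1/q-R}\sigma^{1-R}.$$
The kernel reproduces polynomials of degree below $R$, so Taylor's theorem gives
$$\Big\|\int K_v(u)G(u)\,du-G(0)\Big\|_q\le C\varepsilon^{1/q-R}\sigma^{1-R}v^R.$$
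Adding (8), integrated against $|K_v|$, proves the lemma. ∎

We now apply Lemma 1 to the terms of (2). Write $\omega=\omega_j$, $\sigma=\sigma_l$ and $\varepsilon=\omega\sigma^{-b}$. Since $l\le j/2$, we have $\sigma\ge\omega^{1/2}\ge v$ and $\varepsilon\le1$. Using $q\ge2$ and $(1-b)R=1/4$,
$$\varepsilon^{1/q}\sigma\le\omega^{1/q}\sigma^{1/2},\qquad\Big(\frac v{\varepsilon\sigma}\Big)^R=\Big(\frac v\omega\Big)^R\sigma^{-1/4},$$
$$\frac1\varepsilon\Big(\frac v\sigma\Big)^s=\Big(\frac v\omega\Big)^s\Big(\frac\omega\sigma\Big)^{s-1}\sigma^{b-1}\le\Big(\frac v\omega\Big)^s\omega^{(s-1)/2}\sigma^{-1/4}.$$
Replacing $\sigma_l$ by $\sigma_{l-1}=2\sigma_l$ in the lemma changes only constants. Since $\sum_l\sigma_l^{1/4}<\infty$, the bound of Proposition 2 holds for $S_j$. It holds for $S_{j-1}$ as well because $\omega_{j-1}=2\omega_j$, and hence for $Z_j$. ∎

## Appendix B. Proof of Theorem 1

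Put $\theta_j(a)=\mathbb EZ_j\mathcal Y(a)$ and $\tau=\min\{1/2,d/(4R)\}$. The sequences $\omega_j$ and $\eta_j$ are geometric and bounded by one for $j\le J$, so $\sum_{j\le J}\lambda_j^\tau\le C$. Since $\omega_*\le\omega_j\le1$, it follows that
$$\sum_{j\le J}\omega_j^{1/q-\gamma d}\lambda_j^\tau\le C\Lambda.\tag{9}$$
Fix a fold, and let $\mathbb E'$ denote expectation conditional on its training data.

*Nuisance error.* By Assumption 1,
$$\mathbb E'\hat\varphi_j=\int K_{h_j}(u)\theta_j(u)\,du+\int K_{h_j}(u)\,\mathbb E_{\mathbf X}\Big[\Big(\frac{p(u|\mathbf X)}{\hat p(u|\mathbf X)}-1\Big)(m_j-\hat m_j)(u;\mathbf X)\Big]du.\tag{10}$$
By the Cauchy–Schwarz inequality, Proposition 1 and Assumption 4, the second integral has norm at most $C\rho_p\min\{\rho_m,\omega_j^{1/q}\}$. These bounds sum over $j$ to at most $C\varrho$.

*Smoothing bias.* Define
$$B_h=\sum_{j\le J}\int K_{h_j}(u)\theta_j(u)\,du-\Theta(0).$$
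Apply Proposition 2 to each consumer with $v=h_j$ and take expectations. Since $R\ge s+1$, and both $\eta_j$ and $\omega_j^{(s-1)/2}$ are at most $\lambda_j$,
$$\Big\|\int K_{h_j}\theta_j-\theta_j(0)\Big\|_q\le C\omega_j^{1/q}\big(\eta_j^R+\lambda_j\eta_j^s\big)\lambda_j^{-1/2}\le C\omega_j^{1/q}\eta_j^s\lambda_j^{1/2}=Ch^s\omega_j^{1/q-\gamma d}\lambda_j^{1/2}.$$
By Proposition 1 and the identity $\omega_*^{\gamma d}=h^s$,
$$\Big\|\sum_{j\le J}\theta_j(0)-\Theta(0)\Big\|_q\le C\omega_*^{1/q}\le Ch^s\Lambda.$$
Together with (9), this gives $\|B_h\|_q\le Ch^s\Lambda$.

*Stochastic error.* Proposition 1 and Assumptions 2 and 4 give
$$\big(\mathbb E'\|\hat\varphi_j\|_q^2\big)^{1/2}\le C\omega_j^{1/q}h_j^{-d/2}=Ch^{-d/2}\omega_j^{1/q-\gamma d}\lambda_j^{d/(4R)}.\tag{11}$$
For $2\le q<\infty$ the space $L^q$ has type 2. Thus independent centered variables satisfy $\mathbb E\|\sum_iV_i\|_q^2\le C_q\sum_i\mathbb E\|V_i\|_q^2$ (Ledoux and Talagrand, 1991, Chapter 9). Apply this within the fold at each scale and sum using (9). The centered fold average has expected norm at most $C\Lambda(Nh^d)^{-1/2}$.

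Adding the three errors and averaging over folds proves the bound for $\tilde\Theta$, and hence for $\hat\Theta$. When $h=N^{-1/(2s+d)}$, we have $\omega_*=N^{-1/d}$ and $h^s=(Nh^d)^{-1/2}=N^{-\gamma}$. Therefore $h^s\Lambda=\max\{N^{-\gamma},N^{-1/(qd)}\}$.

*Estimated distributions.* Replace $\mathcal Y_i$ by $\hat{\mathcal Y}_i$ in (4), keeping the fits fixed. Since $\mathbb E|K_{h_j}(A)|\le C$, Proposition 1 bounds the expected norm of the change in $\tilde\Theta$ by
$$C\sum_{j\ge0}\min\{(j+1)\alpha_N,\omega_j^{1/q}\}\le C\alpha_N\log^2(e+1/\alpha_N).\qquad∎$$

## Appendix C. Proofs of Theorem 2 and Corollary 1

The upper bound for $q\in[2,\infty)$ is Theorem 1 with $\varrho=0$. For $q=\infty$ the loss is at most one. For $d=1$ and $q<2$, use $\|\cdot\|_q\le\|\cdot\|_2$ and $\gamma<1/2$.

For the lower bounds we use Le Cam's method (Tsybakov, 2009, Chapter 2). If two sample laws are within total variation distance $1/2$ and their targets are $\Delta$ apart, the minimax risk is at least $\Delta/4$.

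We take curves of the form (5), with $\xi$ independent of $(\mathbf X,A)$. All the functions $\xi$ below have $C^s$ norm bounded in terms of $s$ and $d$, so the curves lie in $\mathcal C(s,L_0)$ by (1). The marginal density of $A$ is at most $1/c_0$. Let $g$ be a probability density supported on $[-1/4,1/4]$ whose square root is smooth on $\mathbb R$.

*The first term.* Let $V\sim g$. Let $\chi$ be smooth and supported on $[-1,1]^d$, with $0\le\chi\le1$ and $\chi(0)=1$. With $h=N^{-1/(2s+d)}$ and a small constant $c\le1/4$, compare
$$\xi_0(a)=\tfrac12+V,\qquad\xi_1(a)=\tfrac12+V+ch^s\chi(a/h).$$
The squared Hellinger distance between $g$ and its translate by $x$ is at most $Cx^2$. For one observation it is therefore at most $Cc^2h^{2s+d}=Cc^2/N$. For small $c$, the two sample laws are within total variation distance $1/2$. The targets are distribution functions that differ by a translation of $ch^s$. Their $L^1$ distance is $ch^s$, and their $L^q$ distance is at least as large.

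*The second term.* Put $n=d+1$. For $k\in\{0,1\}$, let $I_k$ have the law
$$\mathbb P(I_k=i)=2^{1-n}\binom ni,\qquad0\le i\le n,\quad i\equiv k\pmod2.$$
Independently, let $V_1,\dots,V_d$ be independent with density $g$. For $0<\vartheta\le1/(4n)$, compare
$$\xi_k(a)=\frac12+\vartheta I_k+\frac1{2d}\sum_{i=1}^da_iV_i,\qquad k=0,1.$$
Both take values in $[0,1]$.

Fix $a\ne0$, and suppose without loss of generality that $|a_1|=|a|$. Condition on $V_2,\dots,V_d$. Up to sign and translation, the difference between the densities of $\xi_0(a)$ and $\xi_1(a)$ is $2^{1-n}$ times the $n$th finite difference, with step $\vartheta$, of the density of $a_1V_1/(2d)$. Its $L^1$ norm is at most
$$2^{1-n}(2d\vartheta/|a|)^n\|g^{(n)}\|_{L^1}.$$
The total variation distance for one observation is thus at most
$$C\int_{\mathbb R^d}\min\{1,(\vartheta/|a|)^{d+1}\}\,da\le C\vartheta^d.$$
Taking $\vartheta=cN^{-1/d}$ with $c$ small makes the distance for $N$ observations at most $1/2$.

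For $t\in(1/2,1/2+\vartheta]$, the target $\mathbb P\{\xi_k(0)<t\}$ equals $2^{-d}$ when $k=0$ and zero when $k=1$. The $L^q$ separation is therefore at least $2^{-d}\vartheta^{1/q}$, including when $q=\infty$. This proves Theorem 2.

For Corollary 1, the embedding (5) turns bounded $C^s$ paths into weakly smooth curves, which gives the upper bound. Both lower-bound constructions are already of this form. ∎

## Appendix D. Proof of Theorem 3

Let $\|w\|$ denote the Euclidean norm of $(w_1,\dots,w_N)$.

*Part (i).* Under $P^\circ$,
$$Q_{\mathcal Y_i}(t)=\tfrac14+\zeta_i+\tfrac12\mathbf 1\{t>\tfrac12+A_i/4\},\qquad\Theta(0)(t)=\tfrac14+\tfrac12\mathbf 1\{t>\tfrac12\}.$$
Put $\vartheta=N^{-q/(q+2)}/4$, $I=[1/2-\vartheta,1/2+\vartheta]$ and $n=\#\{i:|A_i|\le4\vartheta\}$. Since $\mathbb En=4N\vartheta$, the event $\{n\le16N\vartheta,\ |w_0|\le1/4\}$ has probability at least $1/2$. Condition on treatments in this event, and distinguish two cases.

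Suppose first that $\|w\|\le(16\sqrt{N\vartheta})^{-1}$. Only the $n$ selected quantile functions can vary on $I$, so the oscillation of $\bar\Theta$ on $I$ is at most
$$\tfrac12\big(|w_0|+\|w\|\sqrt n\big)\le\tfrac14.$$

Isotonic projection cannot increase this oscillation. In each level block of the projection of a step function, the first value of the original function is at least the block mean and the last value is at most that mean (Robertson, Wright and Dykstra, 1988, Chapter 1). If the projection is not constant on $I$, the first block meeting $I$ ends inside $I$ and the last block meeting $I$ begins inside it. The original values at these two ends differ by at least the oscillation of the projection on $I$. The range-constrained projection is obtained by clipping, which also cannot increase oscillation.

The target jumps by $1/2$ at the midpoint of $I$. The error is therefore at least $1/8$ throughout one half of $I$, and the loss is at least $\vartheta^{1/q}/8$.

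Suppose instead that $\|w\|>(16\sqrt{N\vartheta})^{-1}$. Write $\bar\Theta=G+W$, where $G$ depends only on the treatments and $W=\sum_iw_i\zeta_i$ is constant in $t$. Isotonic projection commutes with adding a constant, and the target lies in $[1/4,3/4]$. For each version of the estimator, the error at $t$ is thus at least $\min\{|x_t+W|,1/4\}$, where $x_t$ depends only on the treatments. By symmetry of $W$ and the Paley–Zygmund inequality, its conditional expectation is at least
$$\tfrac12\,\mathbb E\big[\min\{|W|,1/4\}\,\big|\,A_1,\dots,A_N\big]\ge c\min\{\|w\|,1\}.$$
Integrating over $t$ bounds the conditional $L^1$ risk, and hence the $L^q$ risk, from below.

In both cases the conditional risk is at least $cN^{-1/(q+2)}$.

*Part (ii).* Take $\mathcal Y(a)=\frac12\delta_{1/2-\xi(a)}+\frac12\delta_{1/2+\xi(a)}$, whose quantile function is $1/2+|\xi(a)|\,e$ with $e(t)=\operatorname{sign}(t-1/2)$. Let $\xi$ be one of the three functions $0$, $1/2$ and $a\mapsto(a-V)/4$, each with probability $1/3$. In population 0 set $V=0$. In population 1 let $V=\pm\vartheta$ with equal probability, where $\vartheta=N^{-1/3}$. Both populations satisfy Assumption 3 by (1), after enlarging $L_0$ if necessary.

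With $w_i=\langle H_ie,e\rangle$,
$$\langle\bar\Theta,e\rangle=c'+\sum_iw_i|\xi_i(A_i)|,\qquad\langle\Theta(0),e\rangle=\mathbb E|\xi(0)|,$$
where $c'$ depends only on the treatments. The error in this functional is at most the $L^q$ loss. The difference in $\mathbb E|\xi(a)|$ between the two populations is $(\vartheta-|a|)_+/12$.

Condition on treatments for which $n=\#\{i:|A_i|\le\vartheta\}\le2N\vartheta$, an event of probability at least $1/2$. If $\|w\|\le(8N\vartheta)^{-1/2}$, the two conditional biases differ by at least
$$\frac\vartheta{12}\big(1-\|w\|\sqrt n\big)\ge\frac\vartheta{24}.$$

Otherwise, note that the variables $|\xi_i(A_i)|$ are conditionally independent and bounded, with variances bounded away from zero. Their centered weighted sum has second moment at least $c\|w\|^2$ and fourth moment at most $C\|w\|^4$. By Hölder's inequality its first absolute moment is at least $c\|w\|$. Its expected distance from any constant is at least half of that.

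In both cases the two conditional risks sum to at least $cN^{-1/3}$. ∎

## Appendix E. Proof of Theorem 4

Here $\gamma<1/2$, so $\Lambda=1$ and Appendix B gives $\|B_h\|_2\le Ch^s$. The $j$th term of $\Phi$ has norm at most $C\omega_j^{1/2-\gamma}$ in $L^2(dv;L^2(0,1))$. The series therefore converges and $\Gamma$ is of trace class. If $\Gamma_M$ is defined using only the terms with $j\le M$, then $\Gamma_M\to\Gamma$ in trace norm.

*Reduction to finitely many scales.* By (10) and $\sqrt{Nh}\,\varrho=o_P(1)$, it suffices to study the sum of the scores centered at their conditional means. By (11),
$$\Big(h\,\mathbb E'\Big\|\sum_{M<j\le J}\hat\varphi_j\Big\|_2^2\Big)^{1/2}\le C\sum_{j>M}\omega_j^{1/2-\gamma}=:t_M,\qquad t_M\to0.\tag{12}$$
For fixed $M$ and small $h$, definition (3) gives $h_j=\kappa_jh$ for all $j\le M$. Set
$$\varphi^{(M)}=\sum_{j\le M}\frac{K_{\kappa_jh}(A)}{p(A|\mathbf X)}\,e_j(A),$$
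which has mean zero. The regression term in (4) is bounded, and subtracting the remaining terms gives
$$h\,\mathbb E'\Big\|\sum_{j\le M}\hat\varphi_j-\varphi^{(M)}\Big\|_2^2\le C_M(h+\rho_p^2+\rho_m^2)=o_P(1).\tag{13}$$
By conditional independence within each fold, the normalized error equals $\sqrt{h/N}\sum_i\varphi^{(M)}(O_i)$, plus $o_P(1)$, plus a term of root mean square at most $Ct_M$.

*The limit.* Substituting $A=hv$ gives
$$h\,\mathbb E[\varphi^{(M)}\otimes\varphi^{(M)}]=\sum_{j,k\le M}\int K_{\kappa_j}(v)K_{\kappa_k}(v)\,\mathbb E\Big[\frac{e_j(hv)\otimes e_k(hv)}{p(hv|\mathbf X)}\Big]dv.$$
The functions $e_j$ are bounded and almost surely continuous, by Proposition 1, the continuity of $\mathcal Y(\cdot)$ and conditional dominated convergence. The display therefore converges to $\Gamma_M$ in trace norm.

Each normalized summand is bounded by $C_M/\sqrt{Nh}$, which tends to zero. Lindeberg's theorem gives convergence of all finite-dimensional projections. Trace-norm convergence makes the expected squared norm outside a large finite-dimensional subspace uniformly small, which gives tightness. The limit for fixed $M$ is thus $\mathcal N(0,\Gamma_M)$. Letting $M\to\infty$ and using (12) proves the Gaussian limit (Billingsley, 1999, Theorem 3.2).

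*The covariance estimator.* Centering changes $\hat\Gamma$ by $h\,\tilde\Theta\otimes\tilde\Theta=o_P(1)$. Let $\hat\Gamma_M=(h/N)\sum_i\varphi^{(M)}(O_i)\otimes\varphi^{(M)}(O_i)$. We use
$$\|x\otimes x-y\otimes y\|_{\rm tr}\le\|x-y\|_2(\|x\|_2+\|y\|_2).$$
Together with (11)–(13) and the Cauchy–Schwarz inequality, this gives $\|\hat\Gamma-\hat\Gamma_M\|_{\rm tr}=O_P(t_M)+o_P(1)$, with the $O_P$ bound uniform in $M$.

Since $\mathbb E\|\varphi^{(M)}\|_2^4\le C_Mh^{-3}$, both the Hilbert–Schmidt variance of $\hat\Gamma_M$ and the variance of its trace are $O(1/(Nh))$. For positive operators, Hilbert–Schmidt convergence and convergence of traces imply trace-norm convergence (Simon, 2005, Chapter 2). Hence $\hat\Gamma_M\to\Gamma_M$ in probability in trace norm. Letting $M\to\infty$ proves the same for $\hat\Gamma$ and $\Gamma$.

*Coverage.* If $\Gamma=0$, then almost surely $\Phi(v)=0$ for almost every $v$. Integrating over $v$ and using Proposition 1 gives
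$$Q_{\mathcal Y(0)}-\mathbb E[Q_{\mathcal Y(0)}\mid\mathbf X]=\sum_je_j(0)=0,$$
which is excluded by hypothesis. The norm of the Gaussian limit therefore has a continuous, strictly increasing distribution function on $(0,\infty)$. Trace-norm consistency makes $\hat c_\alpha$ converge in probability to its $(1-\alpha)$-quantile. Finally, $Nh^{2s+1}\to0$ gives $\sqrt{Nh}\,\|B_h\|_2\to0$, and the coverage statement follows. ∎
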